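\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\LF}{\mathscr{L}_F}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bias}{Bias}

\title{\bf Expectation of the Gini coefficient estimator:\\ a short proof by income-share weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of \citet{VS25a} for the expectation of the Gini coefficient estimator, valid for every positive population with finite mean. We show that the integral in their formula is, up to a constant, the distribution function of the ratio of two observations when samples are weighted by an income share. The formula then says that this ratio lies below, at, or above one with total probability one. No auxiliary lemma or further integrability assumption is needed. We also recover the bias for gamma mixtures. For unequal shapes, it can vanish at a particular sample size but is nonzero for all large samples.
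\end{abstract}

\noindent{\bf Keywords.} Gini coefficient estimator, size-biased pick, gamma mixture, bias.

\section{Introduction}

The Gini coefficient summarizes the inequality of a population by comparing the average gap between two incomes with the average income. Its usual estimator has the sample total in the denominator, which makes the exact expectation awkward to compute. \citet{Deltas} proposed an adjusted estimator that is unbiased for exponential populations, and \citet{Baydil} proved that it is unbiased for all gamma populations.

Motivated by gamma mixtures, which model populations with several income classes \citep{CG}, \citet[Theorem 3.1]{VS25a} expressed the expectation of this estimator for a general positive population through its Laplace transform and its length-biased distribution.\footnote{Statement and equation numbers for that paper refer to its arXiv version.} Their proof first rewrites the expectation as a weighted mean difference. It then splits that quantity by a preliminary lemma and proposition, and identifies two of the pieces with limits of a family of integrals $R_\varepsilon(F)$, whose existence is assumed.

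Later work has simplified neighboring results. \citet{Shih} deduced unbiasedness for gamma populations from Lukacs' theorem, and \citet{VQ} used the gamma--Dirichlet decomposition to find the bias of a large class of indices under gamma mixtures. These arguments are specific to gamma components. For general populations, \citet{DYZ} and \citet{VS25b} obtained a representation by exponential tilting. It amounts to the first stage of the proof just described, so the later stages are still needed to reach the length-biased formula from it.

In this paper, we prove that formula by observing that $\varepsilon\mapsto n\E(X)R_\varepsilon(F)$ is a distribution function. The three terms of the formula come from its left limit at $1$, its limit at infinity, and its jump at $1$. The tools are classical. Weighting by a share of the total is the size-biased pick; see \citet{PT}. The description of the Gini coefficient by the rank of the owner of a random unit of income appears in \citet{Farris}. The identity $1/s=\int_0^\infty e^{-xs}\dd x$ is used by both \citet{Baydil} and \citet{VS25a}. Our contribution is the interpretation of $R_\varepsilon(F)$ and the shorter proof that results.

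Section \ref{sec:2} fixes the notation, and Section \ref{sec:3} proves the formula. Section \ref{sec:4} applies it to gamma mixtures. Section \ref{sec:5} works out two exact examples, and Section \ref{sec:6} concludes.

\section{Some definitions}\label{sec:2}

Throughout, $X$ is an almost surely positive random variable with distribution function $F$ and finite mean $\mu$. For $n\geqslant2$, let $X_1,\ldots,X_n$ be independent copies of $X$, and let $S=X_1+\cdots+X_n$.

\begin{definition}
The Gini coefficient and its estimator \citep{Deltas} are
\[
G=\frac{\E|X_1-X_2|}{2\mu},
\qquad
\widehat G=\frac1{n-1}\sum_{1\leqslant i<j\leqslant n}\frac{|X_i-X_j|}{S}.
\]
\end{definition}

\begin{definition}
The length-biased variable $X^*$ is independent of $X$ and has law $u\dd F(u)/\mu$. In other words, for every Borel function $h\geqslant0$,
\begin{equation}\label{lb}
\E[X_1h(X_1,X_2)]=\mu\,\E[h(X^*,X)].
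\end{equation}
\end{definition}

\begin{definition}
As in \citet{VS25a}, for $x,y,u,v,\varepsilon>0$ put
\begin{gather*}
\LF(x)=\E(e^{-xX}),\qquad
H(x,y)=\E\big[e^{-xX}\ind_{\{X\leqslant y\}}\big],\\[1mm]
g(u,v)=\int_0^\infty e^{-(u+v)x}\LF^{n-2}(x)\dd x,\qquad
R_\varepsilon(F)=\int_0^\infty\E\big[e^{-xX^*}H(x,\varepsilon X^*)\big]\LF^{n-2}(x)\dd x.
\end{gather*}
\end{definition}

\section{The main result}\label{sec:3}

The following is Theorem 3.1 of \citet{VS25a}, with the existence of the integrals and limits now part of the conclusion. Remark \ref{rem:limit} explains why the limit at $1$ is taken from the left.

\begin{theorem}\label{main}
Let $X$ be almost surely positive with finite mean $\mu$, and let $n\geqslant2$. Then $R_{1-}(F)=\lim_{\varepsilon\uparrow1}R_\varepsilon(F)$ and $R_\infty(F)=\lim_{\varepsilon\to\infty}R_\varepsilon(F)$ exist, and
\begin{equation}\label{formula}
\E(\widehat G)=n\mu\left\{2R_{1-}(F)-R_\infty(F)+\E\big[g(X^*,X)\ind_{\{X=X^*\}}\big]\right\},
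\end{equation}
with all terms finite. Moreover, $n\mu R_\infty(F)=1$.
\end{theorem}

\begin{proof}
The $n$ shares $X_i/S$ are identically distributed and sum to one, so
\[
\Q(A)=n\,\E\left[\frac{X_1}{S}\,\ind_A\right]
\]
is a probability measure. Let $T=X_2/X_1$. Since $|u-v|=u\sgn(u-v)+v\sgn(v-u)$, the variable $(n-1)\widehat G$ is the sum of the $n(n-1)$ bounded, identically distributed terms $(X_i/S)\sgn(X_i-X_j)$, $i\neq j$. Hence
\begin{equation}\label{sign}
\E(\widehat G)=\Q(T<1)-\Q(T>1)=2\,\Q(T<1)-1+\Q(T=1).
\end{equation}

To find the law of $T$ under $\Q$, write $1/S=\int_0^\infty e^{-xS}\dd x$. For a Borel set $B$, Tonelli's theorem, independence and \eqref{lb} give
\[
\Q(T\in B)
=n\int_0^\infty\E\big[X_1e^{-xS}\ind_{\{T\in B\}}\big]\dd x
=n\mu\int_0^\infty\E\big[e^{-x(X^*+X)}\ind_{\{X/X^*\in B\}}\big]\LF^{n-2}(x)\dd x.
\]
Integrating first over $X$ when $B=[0,\varepsilon]$, and first over $x$ when $B=\{1\}$, we get
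\begin{equation}\label{cdf}
\Q(T\leqslant\varepsilon)=n\mu R_\varepsilon(F),
\qquad
\Q(T=1)=n\mu\,\E\big[g(X^*,X)\ind_{\{X=X^*\}}\big].
\end{equation}
Thus $n\mu R_\varepsilon(F)$ is the distribution function of $T$ under $\Q$. It tends to $\Q(T<1)$ as $\varepsilon\uparrow1$ and to $1$ as $\varepsilon\to\infty$, so \eqref{sign} is \eqref{formula}.
\end{proof}

\begin{remark}\label{rem:limit}
\citet{VS25a} write $\lim_{\varepsilon\to1}R_\varepsilon(F)$ in place of $R_{1-}(F)$. Whenever that limit exists, their formula is exactly \eqref{formula}. By \eqref{cdf}, it exists if and only if $\Q(T=1)=0$. Since $\Q$ and $\Prob$ have the same null sets, this means $\Prob(X_1=X_2)=0$, that is, $F$ is continuous. When $F$ has atoms, the left limit is the correct reading, and it is the quantity computed in their equation (18).
\end{remark}

\begin{remark}
The proof also allows zero incomes. Suppose that $X\geqslant0$ and $0<\mu<\infty$, and set $\widehat G$ and all the shares equal to $0$ when $S=0$. Then $\Q$ is concentrated on $\{X_1>0\}$, where $T$ is defined, and has total mass $1-F(0)^n$. This mass replaces the subtracted constant $1$ in \eqref{sign} and is the new value of $n\mu R_\infty(F)$, so \eqref{formula} is unchanged.
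\end{remark}

For a population without atoms, Theorem \ref{main} and Remark \ref{rem:limit} leave just one integral to compute.

\begin{corollary}\label{cor}
If $F$ is continuous, then $\E(\widehat G)=2n\mu R_1(F)-1$.
\end{corollary}

\section{The bias of the estimator for gamma mixtures}\label{sec:4}

Write $f_{a,\lambda}(u)=\lambda^au^{a-1}e^{-\lambda u}/\Gamma(a)$ for the gamma density with shape $a$ and rate $\lambda$. In this section $X$ has density $\sum_{i=1}^m\pi_if_{\alpha_i,\lambda}$, where all parameters are positive and $\sum_i\pi_i=1$. Put
\[
\overline\alpha=\sum_{k=1}^m\pi_k\alpha_k=\lambda\mu,\qquad
\pi_j^*=\frac{\pi_j\alpha_j}{\overline\alpha},\qquad
\varphi(t)=\sum_{k=1}^m\pi_kt^{\alpha_k}.
\]
Because $uf_{a,\lambda}(u)=(a/\lambda)f_{a+1,\lambda}(u)$, the density of $X^*$ is $\sum_j\pi_j^*f_{\alpha_j+1,\lambda}$.

Let $U$ and $V$ be independent gamma variables with shapes $\alpha_i$ and $\alpha_j+1$ and a common rate. Whatever that rate is, $U/(U+V)$ has the beta law with parameters $\alpha_i$ and $\alpha_j+1$, so
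\[
p_{ij}\equiv\Prob(U<V)=\frac1{{\rm B}(\alpha_i,\alpha_j+1)}\int_0^{1/2}z^{\alpha_i-1}(1-z)^{\alpha_j}\dd z.
\]
Finally, let
\[
c_{ij}\equiv n\overline\alpha\int_0^1t^{\alpha_i+\alpha_j-1}\varphi^{n-2}(t)\dd t
=\sum_{1\leqslant i_1,\ldots,i_{n-2}\leqslant m}
\frac{n\overline\alpha\,\pi_{i_1}\cdots\pi_{i_{n-2}}}{\alpha_i+\alpha_j+\alpha_{i_1}+\cdots+\alpha_{i_{n-2}}},
\]
where the second form comes from expanding $\varphi^{n-2}$. For $n=2$ it is $2\overline\alpha/(\alpha_i+\alpha_j)$.

The next result is due to \citet{VS25a}; see also \citet[Corollary 2.4]{VQ}. We derive it from the fact that exponential tilting changes only the rate of a gamma law, which \citet{DYZ} and \citet{VS25b} used for a single component.

\begin{proposition}\label{prop:bias}
For the gamma mixture above,
\begin{equation}\label{mix}
G=2\sum_{i,j=1}^m\pi_i\pi_j^*p_{ij}-1,\qquad
\E(\widehat G)=2\sum_{i,j=1}^m\pi_i\pi_j^*p_{ij}c_{ij}-1.
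\end{equation}
Consequently,
\begin{equation}\label{bias}
\Bias(\widehat G,G)\equiv\E(\widehat G)-G=2\sum_{i,j=1}^m\pi_i\pi_j^*p_{ij}(c_{ij}-1).
\end{equation}
\end{proposition}

\begin{proof}
The identity for $|u-v|$ used above, together with \eqref{lb} and the continuity of $F$, gives
\[
G=\frac{\E[X_1\sgn(X_1-X_2)]}{\mu}=2\,\Prob(X<X^*)-1,
\]
which is the first formula. For the second, let $t=\lambda/(\lambda+x)$. Then $e^{-xu}f_{a,\lambda}(u)=t^af_{a,\lambda+x}(u)$. Since $p_{ij}$ does not depend on the rate,
\[
\LF(x)=\varphi(t),\qquad
\E\big[e^{-xX^*}H(x,X^*)\big]=\sum_{i,j=1}^m\pi_i\pi_j^*p_{ij}\,t^{\alpha_i+\alpha_j+1}.
\]
Changing variables, with ${\rm d}x=-\lambda t^{-2}\dd t$, yields $n\mu R_1(F)=\sum_{i,j}\pi_i\pi_j^*p_{ij}c_{ij}$. Now apply Corollary \ref{cor}.
\end{proof}

\begin{remark}
In hypergeometric notation, the incomplete beta integral defining $p_{ij}$ reads
\[
2p_{ij}=\frac{{}_2F_1(-\alpha_j,\alpha_i;\alpha_i+1;1/2)}{2^{\alpha_i-1}\alpha_i\,{\rm B}(\alpha_i,\alpha_j+1)}.
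\]
Thus \eqref{bias} is equation (27) of \citet{VS25a} without its last bracket. That bracket equals $1-n\mu R_\infty(F)$, which is zero by Theorem \ref{main}.
\end{remark}

Remark 4.1 of \citet{VS25a} states, without proof, that the bias vanishes only when the shapes are equal. For a fixed $n$ this can fail (Example \ref{ex:zero}), but the following form is true.

\begin{proposition}\label{prop:large}
If $\alpha_1=\cdots=\alpha_m$, then $\widehat G$ is unbiased for every $n\geqslant2$. Otherwise, it is biased for all sufficiently large $n$.
\end{proposition}

\begin{proof}
Equal shapes give $c_{ij}=1$, so \eqref{bias} vanishes. Suppose now that $a=\min_i\alpha_i<b=\max_i\alpha_i$. From \eqref{mix} and $n\int_0^1\varphi'(t)\varphi^{n-1}(t)\dd t=1$, we obtain
\[
\Bias(\widehat G,G)=n\int_0^1\psi(t)\varphi^{n-2}(t)\dd t,\qquad
\psi(t)=\sum_{i,j=1}^m\pi_i\pi_j\alpha_j(2p_{ij}-1-G)\,t^{\alpha_i+\alpha_j-1}.
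\]
If $\alpha_i=\alpha_j=s$, then by \eqref{mix} with $m=1$, the number $2p_{ij}-1$ is the Gini coefficient $G_s$ of a gamma law with shape $s$. Hence the coefficients of $t^{2a-1}$ and $t^{2b-1}$ in $\psi$ are positive multiples of $G_a-G$ and $G_b-G$. The formula of \citet{MJ},
\[
G_s=\frac{\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+1)}=\frac1\pi\int_0^1z^{s-1/2}(1-z)^{-1/2}\dd z,
\]
shows that $G_a>G_b$. So $\psi$ is not identically zero. Being analytic on $(0,\infty)$, it has a constant nonzero sign on some interval $(t_0,1)$ with $0<t_0<1$. Fix $t_1\in(t_0,1)$. As $\varphi$ is strictly increasing,
\[
\frac{|\Bias(\widehat G,G)|}{n}\geqslant
\varphi^{n-2}(t_1)\int_{t_1}^1|\psi(t)|\dd t-\varphi^{n-2}(t_0)\int_0^{t_0}|\psi(t)|\dd t,
\]
and the right-hand side is positive for all large $n$.
\end{proof}

\section{Illustrative examples}\label{sec:5}

The first example shows that the side of the limit in Theorem \ref{main} matters. The second shows that the bias for a gamma mixture can be negative, zero or positive.

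\begin{example}
Let $X=1$ almost surely, so that $\widehat G=0$. Here $R_\varepsilon(F)=n^{-1}\ind_{\{\varepsilon\geqslant1\}}$ and $g(1,1)=1/n$. Formula \eqref{formula} correctly gives $n(0-1/n+1/n)=0$. Using the limit from the right would give $2$.
\end{example}

\begin{example}\label{ex:zero}
Take $n=m=2$, $(\alpha_1,\alpha_2)=(1,3)$ and $(\pi_1,\pi_2)=(1-w,w)$, with $0<w<1$. Then
\[
\overline\alpha=1+2w,\qquad
p_{11}=\frac34,\qquad p_{12}=\frac{15}{16},\qquad p_{21}=\frac5{16},\qquad p_{22}=\frac{21}{32}.
\]
Proposition \ref{prop:bias} gives
\[
G=\frac{8+20w-13w^2}{16(1+2w)},\qquad
\E(\widehat G)=\frac{8+2w-5w^2}{16},\qquad
\Bias(\widehat G,G)=\frac{w(1-w)(5w-1)}{8(1+2w)}.
\]
The bias is negative for $w<1/5$ and positive for $w>1/5$. At $w=1/5$ we have $\E(\widehat G)=G=41/80$, although the two shapes differ.
\end{example}

\section{Concluding remarks}\label{sec:6}

Under income-share weighting, the expected Gini estimator is the difference between the probabilities that $X_2/X_1$ falls below and above one. The formula of \citet{VS25a} follows by writing down the law of this ratio. The same step shows that the integrals are finite, that the limits exist and that $R_\infty(F)=1/(n\mu)$, and it treats continuous and discrete populations alike. For gamma mixtures with a common rate, the bias then follows from one change of variables. When the shapes differ, Proposition \ref{prop:large} leaves only finitely many sample sizes at which the estimator is unbiased. We have not determined how many there can be.

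\end{document}
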